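# An Elementary Reachability Proof for the Sub-Problem Quantum Alternating Operator Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) is a variational quantum algorithm for correlation clustering. Its optimality guarantee rests on a theorem of Naumann, Irmai and Andres: if the node weights have pairwise distinct squares, every basis state is reachable as the depth tends to infinity. The published proof computes in a Lie algebra and then invokes a controllability theorem. We replace it by a short induction on rotations of the sphere, based on two observations. Firstly, the phase-separation operator can be tuned to turn one qubit through a full circle, and all its conjugates then leave that qubit alone. Secondly, rotations by one fixed non-trivial angle about freely chosen axes take any point of the sphere to any other. The proof uses neither Lie theory nor limits, and it reaches the target exactly at finite depth. It covers every instance of the theorem except those in which a node has weight zero and no incident edge of non-zero cost. For these, we show that the statement is false.

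## 1. Introduction

Variational quantum algorithms search a parameterized family of circuits for one that solves a given problem. A basic question is whether the family contains such a circuit at all. For the Quantum Alternating Operator Ansatz (QAOA) (Farhi et al., 2014; Hadfield et al., 2019), the circuits alternate between a phase-separation operator and a mixing operator, and the question is which states this alternation can reach.

Correlation clustering (Bansal et al., 2004) asks for a partition of the nodes of a graph that agrees as well as possible with costs on the edges. The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) of Naumann et al. (2025) builds the partition one cluster at a time, with one QAOA circuit per step. The best cut of a single step need not belong to a best partition, so these circuits must be able to reach arbitrary basis states. Theorem 5.5 of Naumann et al. (2025) asserts that they can, in the limit of infinite depth, if the node weights in the phase-separation operator have pairwise distinct squares.

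In this article, we prove that theorem by elementary geometry. For arbitrary real edge costs and real node weights with pairwise distinct squares, we show that:

- If all weights are non-zero, every basis state is reached exactly, up to a phase, at finite depth.

- The same holds if one weight is zero and its node has an incident edge of non-zero cost.

- In the only remaining case, no basis state is reached, even in the limit. The original statement must therefore exclude this case. The weights $1,\dots,n$ used by Naumann et al. (2025) are not affected.

## 2. Related Work

The proof of Naumann et al. (2025) adapts the universality proof of Morales et al. (2020) and has three parts. A chain of commutators separates the node terms of the cost Hamiltonian from its edge terms. An elimination isolates single-qubit generators, and the accompanying calculation divides by the weights. Finally, a controllability theorem (D'Alessandro, 2021) converts elements of the Lie algebra into circuits.

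The first part can be skipped, since node and edge terms have separate parameters. For non-zero weights, what remains is a familiar problem of controlling uncoupled spins with a common field. The closest result is by Albertini & D'Alessandro (2002, Lemma 4.1 and Remark 5.2), who compute the Lie algebra for distinct gyromagnetic ratios with a Vandermonde determinant. Ensemble control offers approximate constructions through polynomial approximation (Khaneja & Li, 2005) and Fourier synthesis (Pryor & Khaneja, 2007).

Binkowski et al. (2024) prove the convergence of QAOA to optimal states of the cost Hamiltonian, which does not cover arbitrary basis states. Tsvelikhovskiy (2026, Theorem IV.4) shows that approximate reachability implies exact reachability if the initial state is a non-degenerate eigenvector of a control Hamiltonian. This applies to SQAOA, so finite depth can also be deduced from general theory. Our contribution is the direct proof.

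The ideas behind this proof have precedents. Conjugating a precession that is trivial for one spin is the principle of the Jump and Return sequence (Plateau & Guéron, 1982), from which Bowdrey & Jones (2006) build selective gates for two spins. Our induction nests this principle, in a way that resembles the use of Goursat's lemma for products of simple groups. Lemma 5.1 is a variant of a standard step in proving that $SO(3)$ is simple (Stillwell, 2008). We have not found this induction in the literature on QAOA or spin control. None of the results of this section is used in our proofs.

## 3. Preliminaries

We first recall how single-qubit gates act as rotations and then state the ansatz.

**Notation and the Bloch Sphere** Up to a phase, the state of a qubit is a unit vector in $\mathbb{R}^3$, and a single-qubit gate acts on it as a rotation (Nielsen & Chuang, 2010). Let $e_X,e_Y,e_Z$ be the standard basis of $\mathbb{R}^3$. The states $|0\rangle$, $|1\rangle$ and $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ correspond to $e_Z$, $-e_Z$ and $e_X$. The gates $e^{-i\alpha X}$ and $e^{-i\alpha Z}$ rotate by $2\alpha$ about $e_X$ and $e_Z$, respectively (Appendix A). If $R$ is the rotation by $\varphi$ about $a$ and $Q$ is any rotation, then $QRQ^{-1}$ is the rotation by $\varphi$ about $Qa$.

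**Sub-Problem Quantum Alternating Operator Ansatz** Let $G=(V,E)$ be an undirected graph with $n$ nodes, edge costs $c\in\mathbb{R}^E$ and node weights $w\in\mathbb{R}^V$. One sub-problem of SQAOA has a qubit for each node and uses the operators

$$
U_M(\beta)=e^{-i\beta\sum_{u\in V}X_u},\qquad
U_C(\gamma_1,\gamma_2)=e^{-i\left(\gamma_1\sum_{uv\in E}c_{uv}Z_uZ_v+\gamma_2\sum_{u\in V}w_uZ_u\right)} .
$$

With $U_T$ denoting a Hadamard gate on every qubit, the ansatz of depth $p$ prepares

$$
\Big(\prod_{j=1}^{p}U_M(\beta_j)\,U_C(\gamma_{1,j},\gamma_{2,j})\Big)U_T|\mathbf 0\rangle,
\qquad\text{where}\quad U_T|\mathbf 0\rangle=|+\rangle^{\otimes n}. \tag{1}
$$

Both operators are the identity when their parameters are zero. Hence, any finite product of them, in any order, can be written as in (1) for all sufficiently large $p$.

Throughout, we assume that the squares $w_u^2$ are pairwise distinct, and we number the nodes $1,\dots,n$ such that

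$$
|w_1|>|w_2|>\dots>|w_n|\ge 0. \tag{2}
$$

We call a node $u$ *idle* if $w_u=0$ and $c_{uv}=0$ for all edges $uv\in E$. Only node $n$ can be idle.

## 4. Conjugated Full Turns

In this section, we introduce the circuits used in the proof. They set the qubits one after another in the order (2), without disturbing those already set.

**Local Circuits** Setting $\gamma_1=0$ leaves the gates

$$
U_M(\beta)=\bigotimes_{u\in V}e^{-i\beta X}
\qquad\text{and}\qquad
D(\gamma):=U_C(0,\gamma)=\bigotimes_{u\in V}e^{-i\gamma w_uZ}.
$$

The first rotates every qubit by $2\beta$ about $e_X$. The second rotates qubit $u$ by $2\gamma w_u$ about $e_Z$.

**Definition 4.1.** A *local circuit* is a finite product of gates $U_M(\beta)$ and $D(\gamma)$. For a local circuit $g$, let $R_u(g)$ be the rotation it performs on qubit $u$. For $0\le k\le n$, let

$$
\mathcal G_k:=\{g \text{ local circuit}\mid R_v(g)\,e_Z=e_Z\text{ for all }v\le k\}.
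$$

Negating a parameter inverts a gate, so the local circuits form a group $\mathcal G_0$, and each $R_u$ is a homomorphism. The set $\mathcal G_k$ is a subgroup that contains every $D(\gamma)$. Its elements preserve any basis state of the first $k$ qubits, up to a phase.

**Full Turns** For $w_k\neq0$, the gate $T=D(\pi/w_k)$ rotates qubit $k$ by exactly $2\pi$. Every conjugate $gTg^{-1}$ therefore acts trivially on that qubit. A later qubit $u$ with $w_u\ne0$ is rotated by less than a full turn, and $g$ selects the axis. This freedom keeps qubit $u$ under control while qubit $k$ is protected.

## 5. Evaluation

In this section, we first prove the theorem and then compare the proof with the earlier arguments.

**Theoretical Analysis** We need two lemmata, whose short proofs are given in Appendix B.

**Lemma 5.1.** *Let $\varphi\in\mathbb{R}\setminus2\pi\mathbb{Z}$. Any unit vector in $\mathbb{R}^3$ can be taken to any other by finitely many rotations, each by the angle $\varphi$ about a suitable axis.*

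**Lemma 5.2.** *Assume (2), let $0\le k<u\le n$ and let $w_u\neq0$. For all unit vectors $a,b\in\mathbb{R}^3$, there exists $g\in\mathcal G_k$ with $R_u(g)\,a=b$.*

**Theorem 5.3.** *Let $G=(V,E)$ be an undirected graph, let $c\in\mathbb{R}^E$ and let $w\in\mathbb{R}^V$ have pairwise distinct squares. Let $x\in\{0,1\}^V$.*

*(a) If no node is idle, there exist $p_0\in\mathbb{N}$ and $\theta\in\mathbb{R}$ such that, for every $p\ge p_0$, the state (1) equals $e^{-i\theta}|x\rangle$ for suitable parameters.*

*(b) If a node is idle, measuring (1) yields $x$ with probability at most $1/2$, for every depth and all parameters.*

*Proof.* We ignore global phases.

*Non-zero weights.* Start from $|+\rangle^{\otimes n}$. Local circuits keep the qubits unentangled. Suppose that qubits $1,\dots,u-1$ are in the states $|x_1\rangle,\dots,|x_{u-1}\rangle$. By Lemma 5.2, some circuit in $\mathcal G_{u-1}$ takes qubit $u$ to $|x_u\rangle$, and it preserves the earlier qubits. Doing this for $u=1,\dots,n$ prepares $|x\rangle$. Appending layers with zero parameters proves (a) for $w_n\neq0$.

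*One zero weight.* Let $w_n=0$, and suppose that node $n$ is not idle. Every local circuit rotates qubit $n$ about $e_X$ and thus fixes its initial state. For each $y\in\{0,1\}^{n-1}$, the first $n-1$ steps above give a local circuit $g_y$ with

$$
g_y|+\rangle^{\otimes n}=|y\rangle|+\rangle .
$$

Choose $y$ such that

$$
h:=\sum_{v:\,vn\in E}(-1)^{y_v}c_{vn}=\sum_{v:\,vn\in E}|c_{vn}|>0 .
$$

While the first $n-1$ qubits are in state $|y\rangle$, the operator $\sum_{uv\in E}c_{uv}Z_uZ_v$ acts as $hZ_n$ plus a constant. Applying $U_C(\pi/(4h),0)$ to $|y\rangle|+\rangle$ therefore keeps $|y\rangle$ and takes qubit $n$ from $e_X$ to $e_Y$.

Now apply $g_{x'}\,U_M(\beta)\,g_y^{-1}$, where $x'=(x_1,\dots,x_{n-1})$. For every $\beta$, this takes the first $n-1$ qubits to $|x'\rangle$, because $U_M(\beta)$ fixes $|+\rangle$. It rotates qubit $n$ about $e_X$ by $2\beta$ plus a constant, so a suitable $\beta$ takes $e_Y$ to $(-1)^{x_n}e_Z$. The resulting state is $|x\rangle$, which completes the proof of (a).

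*An idle node.* If node $n$ is idle, $X_n$ commutes with $U_M$ and $U_C$ and fixes $|+\rangle^{\otimes n}$. Hence, it fixes the state (1). The string $x$ and the string obtained by flipping its last bit then have equal amplitudes, which proves (b). $\square$

Part (a) gives the conclusion of Theorem 5.5 of Naumann et al. (2025), with a sequence of states that is eventually constant as $p\to\infty$. Part (b) shows that this conclusion fails on all other instances, the smallest being a single node of weight zero.

The guarantee for correlation clustering follows for non-zero weights with distinct squares, since every subgraph inherits this property. Enumerate the clusters of an optimal partition. In sub-problem $i$, prepare the basis state that labels exactly the nodes of the $i$-th cluster with $0$, as long as nodes remain. Each measurement has a single possible outcome, and at most one cluster is left after $n-1$ sub-problems. Thus, SQAOA returns the optimal partition with certainty at some finite depth.

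**Comparative Analysis** The Lie-algebraic proofs first isolate a generator for each qubit, by elimination or by a Vandermonde determinant. They then need a general theorem to pass from generators to circuits. Approximate constructions need a product formula and a limit for this passage instead.

The proof above has neither stage, as it works with finite circuits from the start. The whole separation of the qubits comes from the inequality $0<|w_u/w_k|<1$ for $k<u$, and the only outside fact needed is the Bloch representation of a qubit. For non-zero weights, the complete argument consists of Appendix B and the first case in the proof of Theorem 5.3. The other two cases settle instances that the original proof does not cover.

## 6. Conclusion

We prove by elementary geometry that a sub-problem of SQAOA reaches every basis state exactly at finite depth, provided that the node weights have pairwise distinct squares and no node is idle. We also show that idle nodes must be excluded. The proof is an induction in which one further qubit is protected at each step by conjugating a full turn.

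Two questions remain. Firstly, our construction nests circuits and makes no attempt to keep them short, so it does not determine the smallest sufficient depth. Secondly, it uses knowledge of the target state, as does the original proof, and says nothing about whether a classical optimizer finds suitable parameters.

## Impact Statement

This article simplifies the proof of a mathematical result and corrects a degenerate case of its statement. We see no societal consequences specific to it.

## References

Albertini, F. and D'Alessandro, D. The Lie algebra structure and controllability of spin systems. *Linear Algebra and its Applications*, 350:213–235, 2002. Numbering as in arXiv:quant-ph/0106115.

Bansal, N., Blum, A., and Chawla, S. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

Binkowski, L., Koßmann, G., Ziegler, T., and Schwonnek, R. Elementary proof of QAOA convergence. *New Journal of Physics*, 26:073001, 2024.

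Bowdrey, M. D. and Jones, J. A. Single qubit gates with Jump and Return sequences. arXiv:quant-ph/0606220, 2006.

D'Alessandro, D. *Introduction to Quantum Control and Dynamics*. CRC Press, 2nd edition, 2021.

Farhi, E., Goldstone, J., and Gutmann, S. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.

Hadfield, S., Wang, Z., O'Gorman, B., Rieffel, E. G., Venturelli, D., and Biswas, R. From the quantum approximate optimization algorithm to a quantum alternating operator ansatz. *Algorithms*, 12(2):34, 2019.

Khaneja, N. and Li, J.-S. Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles. arXiv:quant-ph/0510012, 2005.

Morales, M. E. S., Biamonte, J. D., and Zimborás, Z. On the universality of the quantum approximate optimization algorithm. *Quantum Information Processing*, 19:291, 2020.

Naumann, L. F., Irmai, J., and Andres, B. A sub-problem quantum alternating operator ansatz for correlation clustering. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, 2025.

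Nielsen, M. A. and Chuang, I. L. *Quantum Computation and Quantum Information*. Cambridge University Press, 2010.

Plateau, P. and Guéron, M. Exchangeable proton NMR without base-line distortion, using new strong-pulse sequences. *Journal of the American Chemical Society*, 104:7310–7311, 1982.

Pryor, B. and Khaneja, N. Fourier synthesis methods for control of inhomogeneous quantum systems. arXiv:0705.2566, 2007.

Stillwell, J. *Naive Lie Theory*. Springer, 2008.

Tsvelikhovskiy, B. Circuit synthesis for variational quantum algorithms: The depth of algebra and geometry. arXiv:2610.22689, 2026.

## A. Quantum Gates

The Pauli matrices are

$$
X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
Y=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\qquad
Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$

The Bloch vector $a$ of a state $|\psi\rangle$ is defined by $|\psi\rangle\langle\psi|=\tfrac12(I+a_XX+a_YY+a_ZZ)$. Conjugation by $e^{-i\alpha Z}$ fixes $Z$ and maps

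$$
X\mapsto\cos(2\alpha)X+\sin(2\alpha)Y,\qquad Y\mapsto-\sin(2\alpha)X+\cos(2\alpha)Y .
$$

It thus rotates $a$ by $2\alpha$ about $e_Z$. The statement for $e^{-i\alpha X}$ follows by permuting $X,Y,Z$ cyclically.

## B. Additional Proofs

*Proof of Lemma 5.1.* Let $R$ be the rotation by $\varphi$ about $e_Z$, and let $\delta:=2|\sin(\varphi/2)|>0$. A unit vector at angle $\alpha$ from $e_Z$ is moved by $R$ through the distance $\delta\sin\alpha$, which takes every value in $[0,\delta]$.

Given unit vectors $a,b$ with $\|a-b\|\le\delta$, we can therefore choose a unit vector $a'$ with $\|a'-Ra'\|=\|a-b\|$. As the two distances agree, some rotation $Q$ takes the pair $(a',Ra')$ to $(a,b)$. Then $QRQ^{-1}$ is a rotation by $\varphi$ that takes $a$ to $b$. For arbitrary $a$ and $b$, divide an arc between them into steps of length at most $\delta$. $\square$

*Proof of Lemma 5.2.* We fix $u$ and use induction on $k$.

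Let $k=0$. Since $w_u\neq0$, some $D(\gamma)$ rotates any given unit vector of qubit $u$ into the plane spanned by $e_Y$ and $e_Z$. Some $U_M(\beta)$ then rotates it to $e_Z$. As $\mathcal G_0$ is a group, the claim follows.

Let $k\ge1$, and set $T:=D(\pi/w_k)$ and $\varphi:=2\pi w_u/w_k$. By (2), we have $0<|\varphi|<2\pi$. For every $g\in\mathcal G_{k-1}$, the conjugate $gTg^{-1}$ has two properties:

- It belongs to $\mathcal G_k$. Indeed, it lies in the group $\mathcal G_{k-1}$, and it acts trivially on qubit $k$ because $R_k(T)=I$.

- It rotates qubit $u$ by $\varphi$ about the axis $R_u(g)\,e_Z$.

By the induction hypothesis, $R_u(g)\,e_Z$ can be any unit vector. The group $\mathcal G_k$ thus realizes on qubit $u$ the rotation by $\varphi$ about every axis, and the claim follows from Lemma 5.1. $\square$
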